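\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Global Exponential Observers for UWB--IMU Inertial Navigation with as Few as Two Anchors under Sufficiently Rich Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer that first converts Ultra-wideband (UWB) range differences into a position by linear least squares needs at least five anchors. This paper removes that step. For bounded motions and an Inertial Measurement Unit (IMU) with constant gyro bias and unbiased accelerometer, explicit observers recover attitude, position, velocity, and gyro bias exponentially from every initial estimate. With four or more non-coplanar anchors, the motion must only avoid lingering at rest in an explicit ambiguity set. For a tag that stays clear of the anchors, this condition is also necessary for every estimator that is exact when correctly initialized and converges robustly to range noise. With three non-collinear anchors it suffices to revisit two suitable waypoints regularly, and with two anchors almost any five. Attitude information may come from two known directions. A magnetometer alone also suffices, given known signal bounds, a one-sided acceleration bound, and a sufficiently small design parameter.
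\end{abstract}

\begin{IEEEkeywords}
Ultra-wideband, time difference of arrival, inertial navigation, global exponential convergence, observability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{V}{ehicles} that cannot receive satellite signals can limit inertial drift by listening to fixed UWB anchors. In the Time Difference Of Arrival (TDOA) mode, the tag measures differences of ranges and needs no synchronized clock. Hashim, Eltoukhy, Vamvoudakis, and Abouheaf \cite{H} combine these data with a biased gyro and known directions in an observer on $\mathbb{SE}_2(3)$. Their Theorem~1 asserts almost global exponential stability with at least four anchors. A stochastic counterpart appears in \cite{H2}.

Besides excluding some initial attitudes, that theorem has two restrictions. First, it treats the direction measurements as exact, although an accelerometer indicates gravity only when the vehicle does not accelerate. Second, it computes a position at every instant, by inverting a matrix that is singular unless there are at least five anchors. No other instantaneous formula can close this gap, because four anchors leave a twofold ambiguity on an open set \cite{AC}. Boutin and Kemper \cite{BK,BK2} describe this static ambiguity geometrically. In practice, inertial data are expected to resolve it once the tag moves \cite{SPL}. The question is which motions do so, and whether one observer converges for all of them.

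Several global designs are close to this question. Adding squared quantities to the state makes range measurements linear \cite{BSO,HS}, and gives an almost global single-range inertial observer \cite{SBT}. Ranges with a common offset are treated in \cite{Ba,JFG,HS} under rank, uniqueness, or excitation hypotheses. For accelerating vehicles with gyro bias, Grip et al.\ \cite{G} obtain global exponential stability from full position measurements. Berkane, Tayebi, and de Marco \cite{BTM} obtain semiglobal exponential stability from outputs linear in position. The embedding of Liu and Shen \cite{LS} is global without biases and semiglobal with gyro bias. To my knowledge, none of these works determines the motions that make TDOA navigation possible.

\paragraph*{Contributions}
The following results hold for bounded motions, constant gyro bias, and an unbiased accelerometer.
\begin{enumerate}
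\item With the direction measurements of \cite{H}, a linear time-varying observer is globally exponentially stable for all positive gains under a geometric condition on the path (Theorem~\ref{T1}). With four non-coplanar anchors, every persistent motion qualifies, even one whose position is ambiguous at every instant. Suitable motions qualify with three anchors and with two, the fewest that produce a range difference (Lemma~\ref{L1}).
\item Global exponential convergence persists with a magnetometer as the only direction sensor, without approximating specific force by gravity. This requires known signal bounds, a one-sided acceleration bound, and a small design parameter (Theorem~\ref{T2}).
\item For any anchors and a tag that stays clear of them, an exact and robust estimator exists if and only if the data uniformly distinguish the path from its translates. For non-coplanar anchors, the explicit observers succeed on all such motions (Theorem~\ref{T3}).
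\end{enumerate}
State augmentation is a known device. The main new fact is that, for non-coplanar anchors, the augmentation below loses nothing: each nonzero augmented offset is invisible from at most sixteen points of space.

Section~II fixes notation, and Section~III studies the measurement geometry. Section~IV presents the observers and proves the theorems. Section~V gives examples, and Section~VI concludes.

\section{Preliminaries and Notation}

The Euclidean norm and its operator norm are written $|\cdot|$, and the Frobenius norm is $|\cdot|_F$. Spaces of matrices carry the Frobenius inner product. As usual, $[x]_\times y=x\times y$, $\vex([x]_\times)=x$, and $\mathcal P_a(Y)=(Y-Y^\top)/2$. The map $\sat_L$ is the projection onto the closed ball of radius $L$ about the origin. It is nonexpansive. A hat denotes an estimate, and $\tilde x=x-\hat x$.

Observers start at a time $t_0\ge0$. The letter $c$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the anchors, the motion, the assumed bounds, and the gains $k_s,k_R,k_b$. They never depend on $t_0$, the initial estimate, the noise, or the parameter $\epsilon$ introduced later.

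For a bounded Lipschitz curve $P:[0,\infty)\to\R^3$, a \emph{limit path} is a locally uniform limit of shifts $P(t_j+\cdot)$ with $t_j\ge0$. The limit paths form a set that is invariant under forward shifts and, by the Arzel\`a--Ascoli theorem, compact. The curve \emph{revisits} a point $x$ if, for some $T$, it passes through $x$ in every time interval of length $T$.

\section{TDOA, IMU, and Navigation}

The attitude $R\in\mathbb{SO}(3)$, position $P$, and velocity $V$ obey
\begin{equation}
\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=u:=Ra+g,
\end{equation}
where $g$ is the gravity vector. The IMU provides $a$ and $\Omega_m=\Omega+b$, with $b$ an unknown constant.

\begin{assum}\label{A1}
The signals $\Omega,a$ are continuous, and $P,V,\Omega,a$ are bounded on $[0,\infty)$.
\end{assum}

There are $N\ge2$ distinct known anchors $h_0=0,h_1,\dots,h_{N-1}$. Let $H$ have rows $h_i^\top$, $i\ge1$. The tag measures
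\begin{equation}
y=d(P)+n,\qquad d_i(x)=|x-h_i|-|x|,
\end{equation}
where $n$ is a continuous error. Put $\bar n(t)=\sup_{[t_0,t]}|n|$. Squaring $|x-h_i|=|x|+d_i(x)$ gives
\begin{equation}\label{sq}
|x|\,d(x)=\ell(x,d(x)),\qquad \ell(x,y):=q(y)-Hx,
\end{equation}
with $q_i(y)=(|h_i|^2-y_i^2)/2$.

When $\rank H=3$, number the anchors so that the first three rows form an invertible matrix $H_3$. Set $e=H_3^{-1}(y_1,y_2,y_3)^\top$ and $\bar q=H_3^{-1}(q_1,q_2,q_3)^\top$. For $y=d(x)$ and $\varrho=|x|$, \eqref{sq} gives the classical equations (compare \cite{BK})
\begin{equation}\label{quad}
x=\bar q-\varrho e,\qquad (1-|e|^2)\varrho^2+2(e^\top\bar q)\varrho-|\bar q|^2=0.
\end{equation}
In this case, define the closed \emph{ambiguity set}
\[
\cD=\{x:\ d(x)=He\text{ for some }e\text{ with }|e|\ge1\}.
\]

The position formula of \cite{H} inverts $A^\top A$, where the rows of $A$ are cyclic differences of the vectors $(h_i^\top,d_i)$, with $d_0=0$. Invertibility therefore means $\rank[H\ \ d(P)]=4$. This forces $N\ge5$, $\rank H=3$, and $P\notin\cD$.

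In place of that formula, use the following constraints, all of which vanish at $y=d(x)$. The \emph{affine constraints} are
\[
L_{ij}=y_i\ell_j-y_j\ell_i\qquad(i<j)
\]
and, only when $\rank H=3$, the three components of
\[
L_0=\tau^2(x-\bar q)+\tau\Big(\sqrt{(e^\top\bar q)^2+\tau|\bar q|^2}-e^\top\bar q\Big)e,
\]
where $\tau=\max(0,1-|e|^2)$. The function $L_0$ vanishes because, for $\tau>0$, the roots of \eqref{quad} have opposite signs or are both zero, so $\varrho$ is the larger root.

Let $F(x,y)$ stack the affine constraints, their products with each $h_l^\top x$, and the functions $\ell_i^2-y_i^2|x|^2$. Each component of $F$ is a polynomial of degree at most two in $x$. Its coefficients are locally Lipschitz in $y$; for $L_0$, note that $\tau$ times the square root equals $|(\tau e^\top\bar q,\tau^{3/2}\bar q)|$. Its Hessian belongs to
\[
\cM=\operatorname{span}\{I,\ h_ih_j^\top+h_jh_i^\top\},
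\]
which has dimension $2$, $4$, or $6$ when $\rank H=1$, $2$, or $3$.

For $(p,K)\in\R^3\times\cM$, define componentwise
\[
\Lambda(x)(p,K)=\Big(\nabla_xF^\top p+\tfrac12\Tr(K\nabla_x^2F)\Big)\Big|_{y=d(x)}.
\]
For $(p,K)\ne0$, the \emph{blind set} $Z(p,K)$ is the set of $x$ where this vector vanishes. By differentiation and \eqref{sq}, $x\in Z(p,K)$ if and only if both of the following hold:
\begin{itemize}
\item the vectors $p,Kh_1,\dots,Kh_{N-1}$ are orthogonal to the gradient of every affine constraint;
\item for every $i$, with $d_i=d_i(x)$,
\begin{equation}\label{blind}
h_i^\top Kh_i-d_i^2\Tr K=2d_i(|x|h_i+d_ix)^\top p.
\end{equation}
\end{itemize}
A vector $w$ is orthogonal to all $\nabla L_{ij}$ exactly when $Hw$ and $d(x)$ are linearly dependent. The observers will require that
\begin{equation}\label{C1}
\text{no limit path is contained in a blind set.}\tag{C1}
\end{equation}

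\begin{lem}\label{L1}
Let Assumption~\ref{A1} hold.

(a) If $\rank H=3$, each blind set has at most $16$ points, and the union of the blind sets is $\cD$. Condition \eqref{C1} holds if and only if there are $T,\mu>0$ with
\begin{equation}\label{C2}
\int_t^{t+T}\big(|V|+\dist(P,\cD)\big)\,ds\ge\mu\quad\text{for all }t\ge0.\tag{C2}
\end{equation}
The latter is understood to hold if $\cD$ is empty.

(b) If $\rank H=2$, then \eqref{C1} holds if $P$ revisits two points that have linearly independent values of $d$ and different signed heights above the anchor plane.

(c) If $\rank H=1$, then \eqref{C1} holds if $P$ revisits five points at which the vectors
\begin{equation}\label{five}
\big(1,\ d_1^2,\ d_1(|x|h_1+d_1x)^\top\big)\in\R^5
\end{equation}
are linearly independent. Almost every choice of five points has this property.
\end{lem}

\begin{proof}
(a) Fix $(p,K)\ne0$. One of the vectors $p,Kh_l$ is nonzero. Normalize it to a unit vector $w$, and let $x\in Z(p,K)$. The Jacobian of $L_0$ is $\tau^2I$, so $\tau=0$. Thus $|e|\ge1$ and $d(x)\ne0$. The constraints $L_{ij}$ then give $d(x)=sHw$ for a scalar $s$. Hence $e=sw$ and $x\in\cD$. They also make all the vectors $p,Kh_l$ parallel to $w$. Since $K$ is symmetric,
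\[
p=\alpha w,\qquad K=\kappa ww^\top,\qquad(\alpha,\kappa)\ne0.
\]
After cancelling a nonzero factor $(h_i^\top w)^2$, \eqref{blind} becomes
\begin{equation}\label{one}
\kappa(1-s^2)=2\alpha s(\varrho+s\,w^\top x).
\end{equation}
Along $y=sHw$, the vector $\bar q=\bar q(s)$ is a quadratic polynomial in $s$, and $\bar q(0)\ne0$. By \eqref{quad},
\begin{align*}
(\varrho+s\,w^\top x)^2&=\big((1-s^2)\varrho+s\,w^\top\bar q\big)^2\\
&=s^2(w^\top\bar q)^2+(1-s^2)|\bar q|^2=:\Delta(s).
\end{align*}
Therefore $s$ is a root of
\[
4\alpha^2s^2\Delta(s)-\kappa^2(1-s^2)^2,
\]
a polynomial of degree at most eight that does not depend on $x$. It is nonzero: its constant term is $-\kappa^2$, and if $\kappa=0$, its $s^2$ coefficient is $4\alpha^2|\bar q(0)|^2$.

For each root, \eqref{quad} leaves at most two points $x$, unless the quadratic in $\varrho$ vanishes identically. That would require $s^2=1$ and $\bar q=0$, hence $|h_i|=|h_i^\top w|$ for $i=1,2,3$. This contradicts the invertibility of $H_3$. So $Z(p,K)$ has at most $16$ points.

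Conversely, let $x\in\cD$ and write $e=sw$ with $|w|=1$. The single linear equation \eqref{one} has a solution $(\alpha,\kappa)\ne0$, and then $x\in Z(\alpha w,\kappa ww^\top)$.

A continuous path in a finite set is constant. Thus \eqref{C1} fails exactly when some limit path is a constant in $\cD$. Along shifts converging to such a path, $V$ tends to zero locally uniformly because it is Lipschitz, so \eqref{C2} fails. If \eqref{C2} fails, take $T=j$ and $\mu=1/j$. A subsequence of the corresponding shifts converges to a constant in $\cD$.

(b) Every limit path contains both points. Suppose that both lie in $Z(p,K)$. The constraints $L_{ij}$ give $Hp=0$ and $HKH^\top=0$. Let $w$ be a unit normal to the anchor plane. The space $\cM$ is spanned by $ww^\top$ and the symmetric matrices with range in the plane, so $p=\alpha w$ and $K=\kappa ww^\top$. Equation \eqref{blind} gives $\kappa+2\alpha w^\top x=0$ at two different heights. Hence $\alpha=\kappa=0$, a contradiction.

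(c) If all five points lie in $Z(p,K)$, then \eqref{blind} with $i=1$ gives $p=0$ and $h_1^\top Kh_1=\Tr K=0$. Since $K\in\operatorname{span}\{I,h_1h_1^\top\}$, this forces $K=0$, a contradiction.

The determinant of the vectors \eqref{five} is real analytic on the connected set $(\R^3\setminus\{h_0,h_1\})^5$. It therefore suffices to find one nonzero value. After rotation and scaling, take $h_1=(3,0,0)^\top$. The points
\begin{equation}\label{pts}
(0,\pm4,0),\quad(0,0,4),\quad(3,4,0),\quad(\tfrac32,2,0)
\end{equation}
give the independent vectors $(1,1,12,\pm4,0)$, $(1,1,12,0,4)$, $(1,1,-12,4,0)$, and $(1,0,0,0,0)$.
\end{proof}

The conditions on the points in (b) and (c) are open, so passing sufficiently close to them is enough. Condition \eqref{C2} holds for every nonconstant periodic motion. It also holds whenever the matrix $A^\top A$ of \cite{H} is uniformly positive definite, because the closure of the path then avoids $\cD$.

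\section{Global Navigation Observer}

Let $\Pi$ be the orthogonal projection of $\R^{3\times3}$ onto $\cM$. Note that $\Pi(X)=\Pi(X^\top)$. The augmented state
\[
\xi=\Phi(P,V):=\big(P,V,\Pi(PP^\top),\Pi(PV^\top),\Pi(VV^\top)\big)
\]
has dimension $12$, $18$, or $24$, however many anchors there are. It satisfies $\dot\xi=\cA(u)\xi+\cB u$, where $\cB u=(0,u,0,0,0)$ and
\[
\cA(u)\xi=\big(\xi_2,\ 0,\ 2\xi_4,\ \xi_5+\Pi(\xi_1u^\top),\ 2\Pi(\xi_2u^\top)\big).
\]
Since the Hessians of $F$ lie in $\cM$, replacing each quadratic term $P^\top QP$ by $\Tr(Q\xi_3)$ gives
\[
F(P,y)=C(y)\xi+C_0(y),
\]
with $C$ and $C_0$ locally Lipschitz.

\paragraph*{Translational observer}
Given an acceleration estimate $\hat u$ and a gain $k_s>0$, use the Kalman-type observer with forgetting \cite{BBH}:
\begin{equation}\label{KF}
\begin{aligned}
\dot{\hat\xi}&=\cA(\hat u)\hat\xi+\cB\hat u-S^{-1}C^\top(C\hat\xi+C_0),\\
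\dot S&=-k_sS-\cA(\hat u)^\top S-S\cA(\hat u)+C^\top C.
\end{aligned}
\end{equation}
Here $S(t_0)=I$, the coefficients $C,C_0$ are evaluated at the measured $y$, and $(\hat P,\hat V)=(\hat\xi_1,\hat\xi_2)$.

\begin{lem}\label{L2}
Let Assumption~\ref{A1} hold, let $\hat u$ be continuous with $|\hat u|\le\sup|a|+|g|$, and let $|n|\le1$. Then, with $W=\tilde\xi^\top S\tilde\xi$,
\begin{gather}
\frac{\exp(-k_s(t-t_0))}{c(1+t-t_0)^6}\,I\le S(t)\le cI,\label{Sb}\\
\dot W\le-\tfrac12k_sW+c(|\tilde u|^2+|n|^2).\label{Wd}
\end{gather}
If \eqref{C1} also holds, there are $T,s_0>0$ and $n_0\in(0,1]$ such that $S(t)\ge s_0I$ whenever $t\ge t_0+T$ and $|\tilde u|,|n|\le n_0$ on $[t-T,t]$.
\end{lem}

\begin{proof}
Any product of four matrices $\cA(\cdot)$ is zero. Hence the transition matrix of $\cA(\hat u)$ satisfies $|\Psi(s,t)|\le c(1+|t-s|)^3$. Now \eqref{Sb} follows from
\begin{multline}\label{Sint}
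S(t)=\exp(-k_s(t-t_0))\Psi(t_0,t)^\top\Psi(t_0,t)\\
+\int_{t_0}^t\exp(-k_s(t-s))\Psi(s,t)^\top C^\top C\,\Psi(s,t)\,ds.
\end{multline}
The error obeys
\[
\dot{\tilde\xi}=\cA(\hat u)\tilde\xi+w_1+S^{-1}C^\top(w_2-C\tilde\xi),
\]
where $w_1=(\cA(u)-\cA(\hat u))\xi+\cB\tilde u=O(|\tilde u|)$ and $w_2=F(P,y)=O(|n|)$. Thus
\[
\dot W=-k_sW-|C\tilde\xi|^2+2w_2^\top C\tilde\xi+2\tilde\xi^\top Sw_1,
\]
and Young's inequality gives \eqref{Wd}.

For the last assertion, first take $\hat u=u$ and $n=0$. We claim that there are $T,\mu>0$ such that every solution of $\dot\zeta=\cA(u)\zeta$ satisfies
\begin{equation}\label{gram}
\int_t^{t+T}|C\zeta|^2ds\ge\mu|\zeta(t)|^2\quad\text{for all }t\ge0.
\end{equation}
Set $p=\zeta_1$ and $K=\zeta_3-2\Pi(P\zeta_1^\top)$. Then $C\zeta=\Lambda(P)(p,K)$, and
\begin{gather*}
\dot p=\zeta_2,\qquad \tfrac12\dot K=\zeta_4-\Pi(V\zeta_1^\top+P\zeta_2^\top),\\
\ddot p=0,\qquad \tfrac12\ddot K=\zeta_5-2\Pi(V\zeta_2^\top),\qquad \dddot K=0.
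\end{gather*}
So $(p,K)$ is a polynomial in time. The triangular map $\zeta\mapsto(p,\dot p,K,\dot K,\ddot K)$ and its inverse are uniformly bounded.

If the claim fails, there are times $t_j$ and solutions with $|\zeta_j(t_j)|=1$ and $\int_{t_j}^{t_j+j}|C\zeta_j|^2\to0$. A subsequence yields a limit path $P_*$ and a nonzero polynomial $f$ with values in $\R^3\times\cM$ such that $\Lambda(P_*(s))f(s)=0$ for all $s\ge0$. Let $f_*$ be its leading coefficient. Since $\Lambda(P_*)$ is bounded, dividing by $s^{\deg f}$ gives $\Lambda(P_*(s))f_*\to0$ as $s\to\infty$. A subsequential limit of $P_*(j+\cdot)$ is therefore a limit path of $P$ contained in $Z(f_*)$. This contradicts \eqref{C1} and proves \eqref{gram}.

Since $|\zeta(t+T)|\le c|\zeta(t)|$, the part of \eqref{Sint} over $[t-T,t]$ is at least $2s_0I$ for some $s_0>0$. By the Lipschitz dependence of $\cA$ and $C$, perturbations $|\tilde u|,|n|\le n_0$ change that part by $O(n_0)$. Choose $n_0$ small.
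\end{proof}

\paragraph*{Attitude observer}
As in \cite{H}, suppose first that $v_i=R^\top r_i$ is measured for two known non-collinear constant vectors $r_1,r_2$. Then
\[
R_y=[r_1\ \ r_2\ \ r_1\times r_2]\,[v_1\ \ v_2\ \ v_1\times v_2]^{-1}
\]
equals $R$. Set $\hat u=R_ya+g$. Following \cite{MS,CL}, let the attitude filter evolve in the ambient space, with $Y\in\R^{3\times3}$:
\begin{equation}\label{att}
\begin{aligned}
\dot Y&=R_y[\Omega_m-\hat b]_\times+k_R(R_y-Y),\\
\dot{\hat b}&=-k_b\vex\mathcal P_a\big(R_y^\top(R_y-Y)\big).
\end{aligned}
\end{equation}
Let $\hat R$ be any rotation nearest to $Y$, so that $|R-\hat R|_F\le2|R-Y|_F$.

\begin{thm}\label{T1}
Let Assumption~\ref{A1} and \eqref{C1} hold, with $N\ge2$ anchors and two measured non-collinear directions. For all $k_s,k_R,k_b>0$ there are $c_1,\lambda,n_0>0$ with the following property. For every initial estimate and every noise with $|n|\le n_0$, the error $\cE=(R-Y,\tilde b,\tilde\xi)$ of \eqref{KF}, \eqref{att} satisfies
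\begin{equation}\label{main}
|\cE(t)|\le c_1\exp(-\lambda(t-t_0))|\cE(t_0)|+c_1\bar n(t)
\end{equation}
for all $t\ge t_0\ge0$.
\end{thm}

\begin{proof}
Here $\tilde u=0$. By Lemma~\ref{L2}, $S$ is uniformly bounded above and below. Integrating \eqref{Wd} proves the bound for $\tilde\xi$.

The attitude argument is standard \cite{CL}. Let $E=R-Y$ and $\phi=\vex\mathcal P_a(R^\top E)$. Then
\[
\dot E=-k_RE-R[\tilde b]_\times,\quad \dot{\tilde b}=k_b\phi,\quad \dot\phi=-\tilde b+O(|E|_F).
\]
For $\cL=\frac14|E|_F^2+\frac1{2k_b}|\tilde b|^2+\varsigma\phi^\top\tilde b$, one finds
\[
\dot\cL\le-\tfrac12k_R|E|_F^2-\varsigma|\tilde b|^2+c\varsigma\big(|E|_F|\tilde b|+|E|_F^2\big).
\]
For small $\varsigma>0$, $\cL$ is comparable to $|E|_F^2+|\tilde b|^2$ and $\dot\cL\le-\cL/c$.
\end{proof}

\begin{rem}\label{R1}
Let two directions be measured and $\rank H=3$, and suppose that \eqref{C2} holds without the term $|V|$. Then a constant accelerometer bias $b_a$ can also be estimated globally and exponentially. Apply \eqref{KF} to the state $(P,V,b_a)$, with $\dot V=R_y(a_m-b_a)+g$, $a_m=a+b_a$, and the affine constraints only. The system matrix is again strictly triangular, so only \eqref{gram} needs checking. Its failure would give limits $P_*,R_*$ and a nonzero solution $(p,b')$ of $\ddot p=-R_*b'$, $\dot b'=0$, with $p$ orthogonal to the affine gradients. On some interval $P_*\notin\cD$, where these gradients span $\R^3$ by the proof of Lemma~\ref{L1}(a). There $p=0$. Hence $b'=0$ and $p\equiv0$, a contradiction.
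\end{rem}

\subsection{Acceleration Compensation}

Now let the only direction measurement be $m=R^\top r_1$, where the known unit magnetic vector $r_1$ is not parallel to $g$. Let $r_2$ be the normalized component of $-g$ orthogonal to $r_1$, and put $r_3=r_1\times r_2$. Thus $r_3^\top g=0$.

\begin{assum}\label{A2}
Positive constants $a_0,\bar a,\bar b,\bar v$ are known such that $r_2^\top(\dot V-g)\ge a_0$, $|a|\le\bar a$, $|b|\le\bar b$, and $|V|\le\bar v$.
\end{assum}

The first inequality only keeps the acceleration along $-r_2$ uniformly below $|r_1\times g|$. It is stronger than the non-collinearity assumption of \cite{BTM}. Section~V shows that non-collinearity would not suffice here.

Write $b=\nu m+m\times\beta$, with $\nu=m^\top b$ and $\beta=b\times m$. From $\dot m=m\times\Omega$,
\begin{equation}\label{split}
\dot m=m\times\Omega_m+\beta,\quad \dot\beta=b\times(m\times\Omega),\quad \dot\nu=\Omega_m^\top\beta.
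\end{equation}
The design estimates $\beta$ with high gain, and estimates $\nu$ and the rotation about $r_1$ slowly. The slow loop makes the attitude insensitive to errors in $\hat V$.

For $\epsilon>0$, put $k=\epsilon^{-3}$ and
\begin{align*}
\hat\theta&=\chi+\epsilon\sat_{\bar v}(r_3^\top\hat V),\qquad \hat\nu=\eta-\epsilon^2\hat\theta,\\
\hat b&=\sat_{\bar b}(\hat\nu)m+m\times\sat_{\bar b}(\hat\beta),\qquad \hat\Omega=\Omega_m-\hat b,\\
\sigma&=m^\top\hat b-\hat\nu+k\,\frac{m^\top(z\times a)}{|m\times z|^2}.
\end{align*}
The states $\hat m,\hat\beta,z\in\R^3$ and $\chi,\eta\in\R$ evolve by
\begin{equation}\label{mag}
\begin{aligned}
\dot{\hat m}&=m\times\Omega_m+\hat\beta+2k(m-\hat m),\\
\dot{\hat\beta}&=\hat b\times(m\times\hat\Omega)+k^2(m-\hat m),\\
\dot z&=z\times\hat\Omega+k(a-z),\qquad z(t_0)=a(t_0),\\
\dot\chi&=\sigma-\epsilon|m\times a|\,\mathsf s(\hat\theta+\varphi),\\
\dot\eta&=\Omega_m^\top\hat\beta+\epsilon^2\sigma.
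\end{aligned}
\end{equation}
Here $\varphi\in(-\pi,\pi)$ is the signed angle about $m$ from $m\times z$ to $m\times a$. The function $\mathsf s$ equals the sine on $[-\delta_0,\delta_0]$, where $\delta_0=\arccos(a_0/\bar a)$, and continues along its tangent lines outside that interval.

For an inertial vector $x$, let $\arg x$ be the polar angle of $(r_2^\top x,r_3^\top x)$. Define $\hat R$ as the rotation with $\hat Rm=r_1$ and $\arg(\hat Rz)=\hat\theta$ modulo $2\pi$. Use $\hat u=\hat Ra+g$ in \eqref{KF}. With $\theta=\arg(Rz)$ and $\psi=\theta-\hat\theta$, one has $R\hat R^\top=\exp(\psi[r_1]_\times)$. Consequently,
\begin{equation}\label{errs}
\begin{gathered}
|R-\hat R|\le|\psi|,\qquad |\tilde u|\le\bar a|\psi|,\\
|m\times\tilde b|\le|\tilde\beta|,\qquad |\tilde b|\le\min(3\bar b,\ |\tilde\nu|+|\tilde\beta|).
\end{gathered}
\end{equation}

\begin{thm}\label{T2}
Let Assumptions~\ref{A1} and \ref{A2} and \eqref{C1} hold, and fix $k_s>0$. There are $\epsilon_*,n_0>0$, depending on the motion but not on the initial estimate, with the following property. For $0<\epsilon\le\epsilon_*$, $|n|\le n_0$, and every initial value of $(\hat m,\hat\beta,\chi,\eta,\hat\xi)$, the observer \eqref{KF}, \eqref{mag} is defined for all $t\ge t_0$. Its error $\cE=(\tilde m,\tilde\beta,\tilde\nu,\psi,\tilde\xi)$ satisfies \eqref{main} with $\lambda=\epsilon^2/4$. The constant $c_1$ may depend on $\epsilon$ and on a bound for $(\hat m,\hat\beta,\chi,\eta)(t_0)$, but not on $t_0$ or $\hat\xi(t_0)$.
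\end{thm}

\begin{proof}
\emph{Step 1: the angles are well defined.} The vector $\zeta=Rz$ obeys
\[
\dot\zeta=\zeta\times R\tilde b+k(Ra-\zeta),\qquad \zeta(t_0)=(Ra)(t_0).
\]
Hence $|\zeta|\le\bar a$, and $r_2^\top\zeta\ge a_0-3\bar a\bar b/k\ge a_0/2$ for small $\epsilon$. So $|m\times z|\ge a_0/2$ and $|\theta|<\pi/2$. The angle $\delta=\arg(Ra)$ satisfies $|\delta|\le\delta_0$, and $\varphi=\delta-\theta$. The observer thus stays away from the singularities of its equations.

Let $\perp$ denote the component orthogonal to $r_1$. Expanding $\dot\theta=r_1^\top(\zeta\times\dot\zeta)/|\zeta_\perp|^2$ gives
\begin{equation}\label{th}
\dot\theta=\sigma-\tilde\nu+\omega,\qquad
\omega=\frac{(r_1^\top\zeta)\,\zeta_\perp^\top R\tilde b}{|\zeta_\perp|^2}=O(|\tilde\beta|),
\end{equation}
where the last estimate uses \eqref{errs}.

\emph{Step 2: the attitude estimate.} Put $\tilde v=r_3^\top V-\sat_{\bar v}(r_3^\top\hat V)$, so that $|\tilde v|\le\min(2\bar v,|\tilde V|)$. Define $f=(k\tilde m,\tilde\beta)$ and
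\begin{align*}
\psi_0&=\theta-\chi-\epsilon r_3^\top V=\psi-\epsilon\tilde v,\\
\nu_0&=\nu-\eta+\epsilon^2\theta=\tilde\nu+\epsilon^2\psi.
\end{align*}
We have $r_3^\top\dot V=|m\times a|\,\mathsf s(\delta)$ and $\hat\theta+\varphi=\delta-\psi$. By the mean value theorem,
\[
|m\times a|\big(\mathsf s(\delta)-\mathsf s(\delta-\psi)\big)=\gamma(t)\psi,\quad
\gamma_0:=a_0^2/\bar a\le\gamma\le\bar a.
\]
Equations \eqref{split}--\eqref{th} now give
\begin{align*}
\dot\psi_0&=-\epsilon(\gamma-\epsilon)(\psi_0+\epsilon\tilde v)-\nu_0+O(|f|),\\
\dot\nu_0&=-\epsilon^2\nu_0+\epsilon^4\psi+O(|f|),\\
\dot f&=k\begin{bmatrix}-2I&I\\-I&0\end{bmatrix}f+O(|f|+|\nu_0|+\epsilon^2|\psi|).
\end{align*}
The displayed block matrix is Hurwitz. Let $U(f)$ be the positive definite quadratic form whose derivative along that matrix is $-|f|^2$. For small $\epsilon$, Young's inequality yields
\begin{align*}
\tfrac{d}{dt}\psi_0^2&\le-\gamma_0\epsilon\psi_0^2+c\epsilon^3\tilde v^2+c\epsilon^{-1}(\nu_0^2+|f|^2),\\
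\tfrac{d}{dt}\nu_0^2&\le-\epsilon^2\nu_0^2+c\epsilon^6\psi^2+c\epsilon^{-2}|f|^2,\\
\dot U&\le-\tfrac12\epsilon^{-3}|f|^2+c\epsilon^3\nu_0^2+c\epsilon^7\psi^2.
\end{align*}
Set $\cL_R=\psi_0^2+\epsilon^{-4}(\nu_0^2+U)$ and use $\psi^2\le2\psi_0^2+2\epsilon^2\tilde v^2$. In the resulting bound on $\dot\cL_R$, the coefficients of $\psi_0^2$, $\nu_0^2$, and $|f|^2$ are at most
\[
-\gamma_0\epsilon+c\epsilon^2,\qquad-\epsilon^{-2}+c\epsilon^{-1},\qquad-\tfrac12\epsilon^{-7}+c\epsilon^{-6}.
\]
Therefore, for small $\epsilon$,
\begin{equation}\label{LR}
\dot\cL_R\le-\tfrac12\epsilon^2\cL_R-\tfrac12\gamma_0\epsilon\psi_0^2+c\epsilon^3\tilde v^2.
\end{equation}
Since $|\tilde v|\le2\bar v$, it follows that, whatever $\hat V$ is,
\begin{equation}\label{coarse}
\cL_R(t)+\psi(t)^2\le3\exp\big(-\tfrac12\epsilon^2(t-t_0)\big)\cL_R(t_0)+c\epsilon.
\end{equation}
Together with Step 1, \eqref{Sb}, and \eqref{Wd}, this excludes finite escape.

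\emph{Step 3: the interconnection.} Take $n_0$ from Lemma~\ref{L2}. For small $\epsilon$, \eqref{errs} and \eqref{coarse} give $|\tilde u|\le n_0$ after a finite time. Thus $S\ge s_0I$ from some time $t_1$ on, with $t_1-t_0$ bounded in terms of $\epsilon$ and $\cL_R(t_0)$. Note that $\cL_R(t_0)$ does not involve $\hat\xi(t_0)$.

For $\cL_T=\cL_R+\epsilon^2W$ and small $\epsilon$, \eqref{Wd} and \eqref{LR} give
\[
\dot\cL_T\le-\tfrac12\epsilon^2\cL_R-\tfrac12k_s\epsilon^2W+c\epsilon^3\tilde v^2+c\epsilon^2|n|^2.
\]
For $t\ge t_1$ we have $\tilde v^2\le W/s_0$. After one more reduction of $\epsilon_*$,
\[
\dot\cL_T\le-\tfrac12\epsilon^2\cL_T+c\epsilon^2|n|^2.
\]
On $[t_0,t_1]$, \eqref{Sb} instead gives
\begin{equation}\label{gron}
\dot\cL_T\le c'\cL_T+c|n|^2,
\end{equation}
with $c'$ depending on $t_1-t_0$. On both intervals $\cL_T$ is comparable to $|\cE|^2$, with constants that may depend on $\epsilon$ and $t_1-t_0$. Gronwall's inequality completes the proof.
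\end{proof}

\subsection{Necessity of the Motion Condition}

For a constant $p$, the translated motion $P+p$ has the same IMU and direction data as $P$. An \emph{estimator} is any causal map from a starting time, an initial state, and the data to $\hat P$. Call it \emph{sound} along $P$ if there are $c_1,n_0>0$ such that, for each $p\in\R^3$ and $t_0\ge0$, it has an initial state with both of the following properties.
\begin{itemize}
\item \emph{Exactness:} the noise-free data of $P+p$ produce $\hat P=P+p$.
\item \emph{Robust convergence:} the data of $P$ with $|n|\le n_0$ produce $|\tilde P(t)|\le\Theta_p(t-t_0)+c_1\bar n(t)$. Here $\Theta_p$ takes values in $[0,\infty]$, tends to zero, and does not depend on $t_0$ or $n$.
\end{itemize}
Exactness excludes estimators with the answer built in. No finite dimension or continuity is required.

The observers of Theorems~\ref{T1} and \ref{T2} are sound under their hypotheses. Indeed, start them with zero error relative to $P+p$. Robust convergence follows from \eqref{main}. Exactness follows from \eqref{Wd} and \eqref{gron}, which apply to $P+p$ on finite intervals without \eqref{C1}.

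\begin{thm}\label{T3}
Let Assumption~\ref{A1} hold, and let $P$ keep a positive distance from the anchors. Suppose that either two non-collinear directions are measured, or $m$ is measured and Assumption~\ref{A2} holds.

(a) For any $N\ge2$, a sound estimator exists if and only if there are $T,\mu>0$ such that, for all $t\ge0$ and $p\in\R^3$,
\begin{equation}\label{C3}
\max_{[t,t+T]}|d(P+p)-d(P)|\ge\mu\min(1,|p|).\tag{C3}
\end{equation}
It can then be chosen so that, when $n=0$, its estimates of $R,P,V,b$ converge exponentially from every initial estimate.

(b) If $\rank H=3$, then \eqref{C1}, \eqref{C2}, and \eqref{C3} are equivalent. Hence the observer of Theorem~\ref{T1}, or that of Theorem~\ref{T2} with small $\epsilon$, is sound whenever any estimator is.
\end{thm}

\begin{proof}
\emph{Necessity in (a).} This adapts the indistinguishability argument of \cite{SW}. If \eqref{C3} fails, there are $t_j$ and $p_j\ne0$ with
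\[
\max_{[t_j,t_j+j]}|d(P+p_j)-d(P)|<\min(1,|p_j|)/j.
\]
Pass to a subsequence with $P(t_j+\cdot)\to P_*$, $p_j/|p_j|\to w$, and $|p_j|\to l\in[0,\infty]$. Put $\Gamma(p)=\sup|d(P_*+p)-d(P_*)|$.
\begin{itemize}
\item If $0<l<\infty$, then $\Gamma(lw)=0$.
\item If $l=0$, the derivative of $d$ in the direction $w$ vanishes along $P_*$. Since $d$ is smooth away from the anchors, $\Gamma(sw)=O(s^2)$ as $s\to0$.
\item If $l=\infty$, then $d(x+p_j)\to-Hw$ uniformly for bounded $x$. So $d(P_*)\equiv-Hw$, and $\Gamma(sw)\to0$ as $s\to\infty$.
\end{itemize}
Given a sound estimator, we can therefore choose $p\ne0$ with $\Gamma(p)<\min(n_0,|p|/(2c_1))$. Choose $T'$ with $\Theta_p(T')<|p|/2$. For large $j$, the noise $n=d(P+p)-d(P)$ obeys the same strict bound as $\Gamma(p)$ on $[t_j,t_j+T']$. Hold it constant afterwards, and start the estimator at $t_j$. At time $t_j+T'$, exactness and causality give $|\tilde P|=|p|$, whereas robust convergence gives $|\tilde P|<|p|$.

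\emph{Sufficiency in (a).} The Lipschitz map $d$ has derivative $O(1/(1+|x|))$ off the anchors. Since $P$ is bounded,
\[
|d(P+p+p')-d(P+p)|\le\frac{c|p'|}{1+|p|}\quad\text{if }|p'|\le|p|/2.
\]
Let $p(\cdot)$ be affine on a window of length $T_1$. Its maximum norm $\|p\|$ is attained at an endpoint. On the subwindow of length $T$ at that endpoint, $p$ varies by at most $2T\|p\|/T_1$. For a sufficiently large fixed $T_1$, \eqref{C3} thus implies
\begin{equation}\label{aff}
\max_s|d(P(s)+p(s))-d(P(s))|\ge\tfrac12\mu\min(1,\|p\|).
\end{equation}

Use a horizon estimator in the spirit of \cite{MM}. On successive windows of length $T_1$, integrate $\dot{\hat P}=\hat V$, $\dot{\hat V}=\hat u$. At the end of each window, minimize
\[
J(p)=\max_s|d(\hat P(s)+p(s))-y(s)|
\]
over affine $p$, and add the terminal values of $(p,\dot p)$ to $(\hat P,\hat V)$. Take $p=0$ if it is a minimizer or if no minimizer exists. The attitude observer and $\hat u$ are as before. Zero error is preserved by both the flow and the corrections, so the estimator is exact.

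Let $p_*$ be the affine function tangent to $P-\hat P$ at the end of the window. Then $J(p)$ differs from $\max|d(P+p-p_*)-d(P)|$ by at most $\vartheta=c\sup(|\tilde u|+|n|)$, the supremum being over the window. So $J(p_*)\le\vartheta$. If $4\vartheta<\mu$, \eqref{aff} confines the set $\{J\le\vartheta\}$ to $\|p-p_*\|\le4\vartheta/\mu$, and a minimizer exists there. Hence
\begin{equation}\label{mhe}
|\tilde P(t)|+|\tilde V(t)|\le c\sup_{[t-2T_1,t]}(|\tilde u|+|n|)
\end{equation}
whenever $t\ge t_0+2T_1$ and the supremum is below a fixed threshold. With two directions $\tilde u=0$, and sufficiency follows.

With the magnetometer, $\cL_R$ does not jump at the corrections, so \eqref{LR} and \eqref{coarse} remain valid. For small $\epsilon$ and $n_0$, there is $t_1$ such that $\cL_R+\psi^2\le c\epsilon\le1$ after $t_1-2T_1$, and \eqref{mhe} applies after $t_1$. Again $t_1-t_0$ is bounded in terms of $\epsilon$ and $\cL_R(t_0)$. Fix $t\ge t_1$, and put
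\[
G(s)=\exp\big(-\tfrac14\epsilon^2(s-t_1)\big)+\bar n(t)^2,\quad X=\sup_{[t_1,t]}\psi^2/G.
\]
On $[t_1,t]$, \eqref{mhe} gives $\tilde v^2\le c(1+X)G$. Integrating \eqref{LR} then gives $\cL_R\le c\epsilon(1+X)G$. As $\psi^2\le2\cL_R+2\epsilon^2\tilde v^2$, we obtain $X\le c\epsilon(1+X)$, so $X\le1$ for small $\epsilon$. By \eqref{errs} and \eqref{mhe}, the errors in $R,P,V,b$ at time $t$ are $O(\sqrt{G(t)})$.

\emph{Part (b).} Lemma~\ref{L1} gives \eqref{C1}$\Leftrightarrow$\eqref{C2}. Soundness of the explicit observers and part (a) give \eqref{C1}$\Rightarrow$\eqref{C3}. Suppose that \eqref{C3} holds and \eqref{C2} fails. Then some limit path is a constant $x\in\cD$, and passing to the limit gives
\begin{equation}\label{stat}
|d(x+p)-d(x)|\ge\mu\min(1,|p|)\quad\text{for all }p.
\end{equation}
Write $d(x)=He$ with $|e|\ge1$. Put $\varrho_i=|x-h_i|>0$ and $l=|x|+e^\top x$, so that $\varrho_i=l+e^\top(h_i-x)$ for all $i\ge0$. Expansion gives
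\[
|x-se-h_i|^2=(\varrho_i+s)^2+s\big((|e|^2-1)s-2l\big).
\]
There are three cases, as in the static analysis of \cite{BK}.
\begin{itemize}
\item If $|e|=1$, then $|x-se-h_i|=s+\varrho_i-l+o(1)$ as $s\to\infty$. So $d(x-se)\to d(x)$.
\item If $|e|>1$ and $l=0$, then $d(x-se)-d(x)=O(s^2)$ as $s\to0$.
\item If $|e|>1$ and $l\ne0$, take $s=2l/(|e|^2-1)$. Then $\varrho_i+s\ge0$. This is clear for $l>0$. For $l<0$, the inequality $\varrho_i\le l+|e|\varrho_i$ gives $\varrho_i\ge|l|/(|e|-1)\ge|s|$. Hence $d(x-se)=d(x)$.
\end{itemize}
Each case contradicts \eqref{stat}.
\end{proof}

\subsection{Implementation Steps}

The observers of Theorems~\ref{T1} and \ref{T2} need no search among candidate positions. Compute an orthonormal basis of $\cM$ once, and then repeat the following steps.
\begin{enumerate}
\item Read $C(y)$ and $C_0(y)$ from the coefficients of $F$.
\item Propagate \eqref{att} or \eqref{mag}, and form $\hat R$, $\hat b$, and $\hat u$.
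\item Propagate \eqref{KF}, and output its first two blocks.
\end{enumerate}
The guarantees concern continuous time. The powers of $\epsilon$ were chosen for the proof and have not been tuned.

\section{Worked Examples}

The examples are exact calculations. No simulation or flight test is reported.

\emph{Four anchors.} Place anchors at the origin and at distance $20$ along each positive coordinate axis. The points $x=(1,1,1)$ and $x'=(-5,-5,-5)$ both give $d=10\sqrt3\,(1,1,1)$, although $x$ lies inside the anchor tetrahedron. Here $|e|=3/2$ and $l\ne0$, so every point near $x$ also has a twin. No sound estimator exists for a vehicle resting at $x$. However, $P(t)=x+w\sin t$ satisfies \eqref{C2} for every $w\ne0$. For small $w$, this position is ambiguous at every instant, yet Theorem~\ref{T1} applies.

\emph{Two anchors.} With anchors at the origin and at $(3,0,0)$, any smooth periodic flight through the points \eqref{pts} satisfies \eqref{C1}. Flown slowly enough, it meets the acceleration bound of Assumption~\ref{A2}. With bounded angular velocity, Theorem~\ref{T2} then recovers attitude, position, velocity, and gyro bias from a nine-axis IMU and one scalar range difference.

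\emph{The one-sided acceleration bound.} Put $g_0=|r_1\times g|$, and take the anchors $0$, $\frac12g_0r_2$, and $r_1$. Identify $r_1^\perp$ with $\mathbb C$ through the basis $r_2,r_3$. Consider the motion in this plane given by
\[
P=-g_0\big(3\exp(\mathrm it)+\tfrac14\exp(2\mathrm it)\big),\qquad R=I,\qquad b=0.
\]
At $t=0$, the height above the anchor plane is zero and $d_1\ne0$. At $t=\pi/2$, the height is nonzero, $d_1=0$, and $d_2\ne0$. So \eqref{C1} holds by Lemma~\ref{L1}(b). Also
\[
(\dot V-g)_\perp=g_0(3+2\cos t)\exp(\mathrm it),
\]
so $|m\times a|\ge g_0$. Yet the complex conjugate path, with attitude $\exp(-2t[r_1]_\times)$ and gyro bias $2r_1$, produces the same $\Omega_m$, $a$, $m$, and $d$. The first inequality of Assumption~\ref{A2} therefore cannot be replaced by uniform non-collinearity of $m$ and $a$.

\section{Conclusion}

For bounded and sufficiently rich motions, TDOA-aided inertial navigation with gyro bias needs no instantaneous position fix, and two anchors can suffice. For non-coplanar anchors and a tag clear of them, the explicit observers cover every motion that admits a sound estimator, under either set of attitude assumptions. For coplanar or collinear anchors, \eqref{C1} is only shown to be sufficient. The estimator that reaches the necessary condition \eqref{C3} there stores a window of data and solves a nonconvex problem. Accelerometer bias is treated only in the setting of Remark~\ref{R1}, and noise in the IMU and direction sensors is not analyzed.

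\begin{thebibliography}{99}
\bibitem{H} H.~A. Hashim, A.~E.~E. Eltoukhy, K.~G. Vamvoudakis, and M.~I. Abouheaf, ``Nonlinear deterministic observer for inertial navigation using ultra-wideband and IMU sensor fusion,'' in \emph{Proc. IEEE/RSJ IROS}, 2023; arXiv:2308.08023.
\bibitem{H2} H.~A. Hashim, A.~E.~E. Eltoukhy, and K.~G. Vamvoudakis, ``UWB ranging and IMU data fusion: Overview and nonlinear stochastic filter for inertial navigation,'' arXiv:2308.13393, 2023.
\bibitem{AC} J.~S. Abel and J.~W. Chaffee, ``Existence and uniqueness of GPS solutions,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, 1991.
\bibitem{BK} M.~Boutin and G.~Kemper, ``Global positioning: The uniqueness question and a new solution method,'' arXiv:2310.09261, 2023.
\bibitem{BK2} M.~Boutin and G.~Kemper, ``Localization from pseudoranges: Quadrics and duality,'' arXiv:2605.28436, 2026.
\bibitem{SPL} ``SPL: Secure passive localization from timed ranging exchanges,'' arXiv:2612.20823, 2026.
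\bibitem{BSO} P.~Batista, C.~Silvestre, and P.~Oliveira, ``Single range aided navigation and source localization: Observability and filter design,'' \emph{Syst. Control Lett.}, 2011.
\bibitem{HS} T.~Hamel and C.~Samson, ``Position estimation from direction or range measurements,'' \emph{Automatica}, 2017.
\bibitem{SBT} O.~Sifour, S.~Berkane, and A.~Tayebi, ``Cascaded tightly-coupled observer design for single-range-aided inertial navigation,'' arXiv:2512.06198, 2025.
\bibitem{Ba} P.~Batista, ``GES long baseline navigation with clock offset estimation,'' in \emph{Proc. European Control Conf.}, 2014.
\bibitem{JFG} T.~A. Johansen, T.~I. Fossen, and G.~C. Goodwin, ``Three-stage filter for position estimation using pseudorange measurements,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, 2016.
\bibitem{G} H.~F. Grip, T.~I. Fossen, T.~A. Johansen, and A.~Saberi, ``Globally exponentially stable attitude and gyro bias estimation with application to GNSS/INS integration,'' \emph{Automatica}, 2015.
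\bibitem{BTM} S.~Berkane, A.~Tayebi, and S.~de Marco, ``A nonlinear navigation observer using IMU and generic position information,'' \emph{Automatica}, 2021; arXiv:2006.14056.
\bibitem{LS} C.~Liu and Y.~Shen, ``Global observer design for a class of linear observed systems on groups,'' arXiv:2507.18493, 2025.
\bibitem{BBH} G.~Besan\c{c}on, G.~Bornard, and H.~Hammouri, ``Observer synthesis for a class of nonlinear control systems,'' \emph{Eur. J. Control}, 1996.
\bibitem{MS} P.~Martin and I.~Sarras, ``A global observer for attitude and gyro biases from vector measurements,'' arXiv:1604.03714, 2016.
\bibitem{CL} D.~E. Chang and T.~Lee, ``A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body,'' arXiv:1805.04863, 2018.
\bibitem{SW} E.~D. Sontag and Y.~Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Syst. Control Lett.}, 1997.
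\bibitem{MM} H.~Michalska and D.~Q. Mayne, ``Moving horizon observers and observer-based control,'' \emph{IEEE Trans. Autom. Control}, 1995.
\end{thebibliography}

\end{document}
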